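\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{assum}[defn]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{exmp}[defn]{Example}
\newcommand{\End}{\hfill$\square$}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fd}{\mathbf{f}_{\mathrm d}}
\newcommand{\loss}{\tilde{\ell}_{\mathrm f}}
\newcommand{\Xs}{\mathbb{X}^\star}
\newcommand{\Zs}{\bar{\mathbb{Z}}^\star}
\newcommand{\qmin}{q_{\min}}
\DeclareMathOperator{\dist}{dist}

\title{On a Short Proof of Dissipativity and Turnpikes\\ in ResNet Training with Soft Cross-Entropy}
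\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P\"uttschneider and Faulwasser showed that ResNet training with the soft cross-entropy as stage cost is strictly dissipative and, under exponential reachability, has a subspace turnpike. This paper gives a short proof of both results. Written in terms of the log-ratios of predicted and target probabilities, the loss is a sum of non-negative scalar terms. One scalar inequality then yields the dissipation inequality, globally and for all samples at once. The proof uses no Hessians, convexity or compactness, and all constants are explicit. It also covers neural ODEs. The turnpike constant depends on the terminal weight, and an example shows that no single constant can serve all real weights, as the original wording asserts.
\end{abstract}

\noindent\textbf{Keywords:} Optimal control, Dissipativity, Turnpike property, Residual networks, Label smoothing

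\section{Introduction}

The layers of a Residual Neural Network (ResNet) \citep{he2016} can be read as the time steps of a control system whose inputs are the weights and biases. Training then becomes an Optimal Control Problem (OCP). If the hidden states are penalized, optimal solutions may have the turnpike property: they are close to the optimal steady states in all but a bounded number of layers, however deep the network is. \citet{esteve2020} and \citet{faulwasser2021} study this effect for quadratic penalties.

For classification, \citet{pf2024}, henceforth PF, penalize the hidden states by the soft cross-entropy, i.e., the cross-entropy with smoothed labels \citep{szegedy2016}. Their main result is that this OCP is strictly dissipative with respect to a subspace (PF, Proposition~9) and therefore has a turnpike (PF, Proposition~12). The passage from dissipativity and reachability to turnpikes is a standard counting argument \citep{gruene2013,faulwasser2017}, which we use as well. \citet{pf2026} apply it to early-exit networks to count the layers with a large loss. To count the layers at a large \emph{distance} from the turnpike, one has to bound the loss from below in terms of that distance, and this is the main difficulty.

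PF obtain the bound in five lemmas. They compute the minimizers, show that a projection preserves the loss and the distance, and determine the rank of the Hessian. They then combine a compactness argument near the minimizers with a tangent argument far from them, and afterwards add up the bounds for single samples. In a study of attention layers, \citet[Theorem~3.1]{conangla2026} gives a shorter proof of an explicit bound for a single softmax. It uses Taylor's formula, a lower estimate of the Hessian on the unit ball, and a separate step outside this ball. \citet{nielsen2026} derive a related quadratic bound for models whose probabilities stay away from zero.

In this paper, we avoid curvature estimates by working with the vector $\bw$ of log-ratios of predicted and target probabilities. This vector plays two roles. Subtracting it from the state gives a point of the turnpike, so $\|\bw\|$ bounds the distance. Moreover, the loss is a positive combination of the numbers $e^t-1-t$, where $t$ runs through the entries of $\bw$. The second fact is the classical identity behind Gibbs' inequality. \citet[Lemma~1]{barron1991} use it to bound the relative entropy by squared log-ratios, with a factor that decays exponentially in the largest log-ratio. We combine it with the first fact and with a classical rational bound on the exponential. The required estimate then takes one line, for the whole dataset and at every distance. No cited result is used in our proofs.

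Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:diss} and~\ref{sec:tp} prove dissipativity and the turnpike property, and the latter also corrects the quantifier on the terminal weight in the original statement. Section~\ref{sec:ode} treats neural ODEs and further architectures, and Section~\ref{sec:concl} concludes.

\section{ResNet Training as an Optimal Control Problem}\label{sec:setting}

All norms are Euclidean, and $[x]_c$ is the $c$-th entry of $x$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones among them.

\subsection{Dynamics and Objective}

Consider $C\ge2$ classes and $D$ samples with features $x^i\in\R^C$ and labels $y^i\in\{1,\dots,C\}$. The ResNet is
\begin{equation}\label{eq:resnet}
x^i_{k+1}=x^i_k+\sigma(A_kx^i_k+b_k),\qquad x^i_0=x^i,
\end{equation}
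where the continuous activation $\sigma$ acts entrywise and $\sigma(0)=0$. We stack the samples into $\bx\in\R^{DC}$, collect the entries of $A_k$ and $b_k$ in the input $u_k$, and write \eqref{eq:resnet} as $\bx_{k+1}=\fd(\bz_k)$ with $\bz=(\bx,u)$. Every pair $(\bx,0)$ is a steady state.

Fix $p_d\in(0,1)$. The softmax probabilities and the smoothed targets are
\[
p(c|x)=\frac{e^{[x]_c}}{\sum_{j=1}^Ce^{[x]_j}},\qquad
q^i_c=\begin{cases}p_d,&c=y^i,\\[1mm] \frac{1-p_d}{C-1},&c\ne y^i,\end{cases}
\]
and $\qmin\doteq\min_{i,c}q^i_c>0$. The soft cross-entropy, averaged over the data and offset by the entropy of the targets as in PF, is
\begin{equation}\label{eq:loss}
\loss(\bx)=\frac1D\sum_{i=1}^D\sum_{c=1}^C q^i_c\log\frac{q^i_c}{p(c|x^i)}.
\end{equation}
Given a depth $N$, a weight decay $r\ge0$ and a terminal weight $\gamma$, the training OCP reads
\begin{equation}\label{eq:ocp}
V_N^\gamma(\bx^0)=\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(\bz_k)+\gamma\loss(\bx_N)
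\quad\text{s.t.}\quad \bx_{k+1}=\fd(\bz_k),\ \ \bx_0=\bx^0,
\end{equation}
with the stage cost $\ell(\bx,u)=\loss(\bx)+r\|u\|^2$.

\subsection{Dissipativity with Respect to a Set}

The candidate turnpike is
\[
\Xs\doteq\{\bx\mid p(c|x^i)=q^i_c\ \text{for all } i,c\},\qquad \Zs\doteq\Xs\times\{0\}.
\]
By the definition of the softmax, $\bx\in\Xs$ if and only if, for each $i$, the difference $[x^i]_c-\log q^i_c$ does not depend on $c$. Thus $\Xs$ is the affine subspace considered by PF, a product of $D$ lines. The following notion goes back to \citet{willems1972} and \citet{angeli2012}.

\begin{defn}[Strict dissipativity]
OCP \eqref{eq:ocp} is strictly $\bx$-$u$ dissipative with respect to $\Zs$ if there are a storage function $\lambda:\R^{DC}\to[0,\infty)$ and $\alpha_\ell\in\mathcal K$ such that
\begin{equation}\label{eq:DI}
\lambda(\fd(\bz))-\lambda(\bx)\le\ell(\bz)-\ell(\bar\bz^\star)-\alpha_\ell\big(\dist(\bz,\Zs)\big)
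\end{equation}
for all $\bz=(\bx,u)$ and all $\bar\bz^\star\in\Zs$. It is strictly $\bx$ dissipative if this holds with $\dist(\bx,\Xs)$ in place of $\dist(\bz,\Zs)$.\End
\end{defn}

Since \eqref{eq:DI} is required at every pair, it holds in particular along optimal solutions.

\section{Dissipativity of the Soft Cross-Entropy}\label{sec:diss}

\subsection{Global Bounds on the Loss}

The following lemma contains everything we need to know about the loss.

\begin{lem}[Loss and distance]\label{lem:bounds}
Define $\alpha\in\mathcal K_\infty$ by $\alpha(s)=\dfrac{\qmin}{D}\,\dfrac{s^2}{2+s}$. For all $\bx\in\R^{DC}$,
\[
\alpha\big(\dist(\bx,\Xs)\big)\le\loss(\bx)\le2\dist(\bx,\Xs).
\]
\End
\end{lem}

\begin{proof}
For all real $t$,
\begin{equation}\label{eq:scalar}
e^t-1-t\ge\frac{t^2}{2+|t|}.
\end{equation}
Indeed, for $t\ge0$ the left side is at least $t^2/2$. For $t=-s<0$, the inequality rearranges to $(2-s)e^s\le2+s$, which holds because $(2-s)e^s=\sum_{n\ge0}(2-n)s^n/n!$.

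Let $\bw\in\R^{DC}$ have the entries $w^i_c=\log\big(p(c|x^i)/q^i_c\big)$. The number $[x^i]_c-w^i_c-\log q^i_c=\log\sum_je^{[x^i]_j}$ does not depend on $c$. Hence $\bx-\bw\in\Xs$, and so $\|\bw\|\ge\dist(\bx,\Xs)$. Moreover, $\sum_cq^i_c(e^{w^i_c}-1)=\sum_c\big(p(c|x^i)-q^i_c\big)=0$ for each $i$. Adding these zeros to \eqref{eq:loss} and applying \eqref{eq:scalar} with $|w^i_c|\le\|\bw\|$ gives
\[
\loss(\bx)=\frac1D\sum_{i,c}q^i_c\big(e^{w^i_c}-1-w^i_c\big)
\ge\frac{\qmin}{D}\sum_{i,c}\frac{(w^i_c)^2}{2+\|\bw\|}
=\alpha(\|\bw\|)\ge\alpha\big(\dist(\bx,\Xs)\big).
\]

For the upper bound, suppose that each entry of $x\in\R^C$ is changed by at most $s$, giving $x'$. The numerator and the denominator of the softmax each change by a factor of at most $e^s$, so
\begin{equation}\label{eq:lip}
\log\frac{p(c|x')}{p(c|x)}\le2s.
\end{equation}
Moving $\bx$ to its nearest point in $\Xs$ shows that every logarithm in \eqref{eq:loss} is at most $2\dist(\bx,\Xs)$. The weights $q^i_c/D$ sum to one, which proves the claim.
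\end{proof}

Like the Huber-type function of PF, $\alpha$ is quadratic at zero and linear at infinity. The two therefore agree up to constant factors, and nothing is lost by using $\alpha$.

\subsection{The Dissipation Inequality}

By Lemma~\ref{lem:bounds}, $\loss$ is non-negative and vanishes exactly on $\Xs$. Hence the pairs in $\Zs$ are optimal steady states of cost zero, and for $r>0$ there are no others.

\begin{prop}[Strict dissipativity of the training OCP]\label{prop:diss}
With any constant storage function $\lambda\ge0$, OCP \eqref{eq:ocp} is strictly $\bx$ dissipative with respect to $\Zs$, with comparison function $\alpha$. If $r>0$, it is also strictly $\bx$-$u$ dissipative, with
\[
\alpha_\ell(s)=\min\Big\{\frac{\qmin}{D},\,2r\Big\}\,\frac{s^2}{2+s}.
\]
\End
\end{prop}

\begin{proof}
Let $d=\dist(\bx,\Xs)$ and $s=\dist(\bz,\Zs)$, so that $s^2=d^2+\|u\|^2$. The left side of \eqref{eq:DI} and $\ell(\bar\bz^\star)$ are zero. Both claims thus follow from Lemma~\ref{lem:bounds}, which gives
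\begin{equation}\label{eq:stage}
\ell(\bz)\ge\alpha(d)+r\|u\|^2\ge\frac{(\qmin/D)\,d^2+2r\|u\|^2}{2+s}\ge\alpha_\ell(s).
\end{equation}
\end{proof}

\section{Turnpikes in the Trained Network}\label{sec:tp}

\subsection{Counting the Layers off the Turnpike}

For an optimal solution $\bz^\star_k=(\bx^\star_k,u^\star_k)$ and $\varepsilon>0$, let $\mathcal Q_\varepsilon$ be the set of $k\in\{0,\dots,N-1\}$ with $\dist(\bx^\star_k,\Xs)\le\varepsilon$. Let $\bar{\mathcal Q}_\varepsilon$ be the set of the remaining $k$ in this range.

\begin{assum}[Exponential reachability]\label{ass:reach}
There are $\beta>0$ and $\rho\in[0,1)$ such that from each $\bx^0$ in a given set $\mathbf X_0\subseteq\R^{DC}$, some trajectory $\tilde\bz_k=(\tilde\bx_k,\tilde u_k)$ of \eqref{eq:resnet} satisfies $\dist(\tilde\bz_k,\Zs)\le\beta\rho^k$ for all $k\ge0$.\End
\end{assum}

This is Assumption~10 of PF, except that the input may depend on $\bx^0$.

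\begin{prop}[Subspace turnpike]\label{prop:tp}
Let Assumption~\ref{ass:reach} hold, let $\gamma\ge0$, and set
\[
\hat V=\hat V_0+2\gamma\beta,\qquad \hat V_0=\frac{2\beta+r\beta^2}{1-\rho}.
\]
For all $N$, all $\bx^0\in\mathbf X_0$ and all $\varepsilon>0$, every optimal solution of OCP \eqref{eq:ocp} satisfies
\begin{equation}\label{eq:tp}
\#\mathcal Q_\varepsilon\ge N-\frac{\hat V}{\alpha(\varepsilon)},\qquad
\#\bar{\mathcal Q}_\varepsilon\le\frac{\hat V}{\alpha(\varepsilon)}.
\end{equation}
If $r>0$, the same holds with $\dist(\bz^\star_k,\Zs)$ and $\alpha_\ell$ in place of $\dist(\bx^\star_k,\Xs)$ and $\alpha$.\End
\end{prop}

\begin{proof}
The upper bound of Lemma~\ref{lem:bounds} gives $\loss(\tilde\bx_k)\le2\beta\rho^k$, and hence $\ell(\tilde\bz_k)\le(2\beta+r\beta^2)\rho^k$. By \eqref{eq:stage} and optimality,
\begin{equation}\label{eq:count}
\alpha(\varepsilon)\,\#\bar{\mathcal Q}_\varepsilon
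\le\sum_{k=0}^{N-1}\ell(\bz^\star_k)
\le V^\gamma_N(\bx^0)
\le\sum_{k=0}^{N-1}\ell(\tilde\bz_k)+\gamma\loss(\tilde\bx_N)
\le\hat V_0+2\gamma\beta\rho^N\le\hat V.
\end{equation}
Since $\#\mathcal Q_\varepsilon+\#\bar{\mathcal Q}_\varepsilon=N$, this is \eqref{eq:tp}. For state-input pairs, use the last bound of \eqref{eq:stage} in the first step.
\end{proof}

This completes the proof of the main result.

\subsection{The Role of the Terminal Weight}

Proposition~12 of PF is worded with one constant $\hat V$ for all $\gamma\in\R$. Its proof, however, discards the terminal cost, which requires $\gamma\ge0$, and drops a factor $\gamma$ in the upper bound on $V_N^\gamma$. Proposition~\ref{prop:tp} is the statement that this argument supports. The literal wording is false, as the next example shows.

\begin{exmp}[No constant serves all weights]\label{ex:gamma}
Let $\sigma=\tanh$, $C=2$, $D=1$, $y^1=1$ and $r>0$. Put $\xi=[x]_1-[x]_2-\log\frac{p_d}{1-p_d}$. Then $\dist(x,\Xs)=|\xi|/\sqrt2$, and the loss is a function $h(\xi)$ whose derivative $p(1|x)-p_d$ has the sign of $\xi$. The possible increments of $\xi$ in one layer form the interval $(-2,2)$, so Assumption~\ref{ass:reach} holds for any single initial state. Optimal solutions exist for every real $\gamma$, since the terminal cost is bounded for fixed $N$ and $r>0$. Comparison with any fixed trajectory gives
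\[
\gamma h(\xi_N^\star)\le\sum_{k=0}^{N-1}\ell(\bz_k)+\gamma h(\xi_N).
\]
Dividing by $|\gamma|$, we see that $h(\xi^\star_N)$ tends to the supremum of $h$ on $(\xi_0-2N,\xi_0+2N)$ as $\gamma\to-\infty$, and to the infimum as $\gamma\to+\infty$.

(a) Let $\xi_0=0$ and fix $N$. For sufficiently negative $\gamma$ we have $|\xi^\star_N|>2N-1$, and thus $|\xi^\star_k|>2k-1\ge1$ for $1\le k\le N$. Hence $\#\bar{\mathcal Q}_{1/2}=N-1$. As $N$ is arbitrary, no $\hat V$ and no $\alpha\in\mathcal K$ make \eqref{eq:tp} true for all real $\gamma$.

(b) Let $\xi_0=2$ and $N=1$. As $\gamma\to+\infty$ we have $\xi^\star_1\to0$, which forces $\|u^\star_0\|\to\infty$. Thus, even for $\gamma\ge0$, neither the bound $V_N^\gamma\le\hat V$ used by PF nor the state-input form of \eqref{eq:tp} holds with $\hat V$ independent of $\gamma$.\End
\end{exmp}

\begin{rem}[Constants independent of $\gamma$]
By \eqref{eq:count}, the constant $\hat V_0+2\beta$ serves every $\gamma\ge0$ once the depth satisfies $\gamma\rho^N\le1$. If $\tilde\bx_k\in\Xs$ for all $k\ge N_0$, as in the exact reachability setting of PF, Remark~11, then $\hat V_0$ serves all $\gamma\ge0$ and all $N\ge N_0$. We do not decide whether the count for the states alone is uniform in $\gamma\ge0$ without such a condition.\End
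\end{rem}

\begin{rem}[Negative weights]
A weight $\gamma<0$ rewards a large terminal loss. If $|\sigma|\le M$, then \eqref{eq:tp} still holds for each such $\gamma$, with $\hat V=2\hat V_0+2m(\beta+Mm)$ and $m=\lceil2|\gamma|\rceil$. To see this, let $S=\sum_{k<N}\ell(\bz^\star_k)$. By \eqref{eq:lip}, one layer changes the loss by at most $2M$. Comparing $\bx^\star_N$ with the $m$ preceding states, or with $\bx^0$ if $N<m$, gives $\loss(\bx^\star_N)\le S/m+2\beta+2Mm$. Optimality then yields
\[
S\le\hat V_0+|\gamma|\loss(\bx^\star_N)\le\hat V_0+S/2+m(\beta+Mm),
\]
so $S\le\hat V$.

For the ReLU and $\gamma<0$, there is no optimal solution once $N\ge3$. Set $[b_{N-3}]_1=[A_{N-2}]_{11}=[A_{N-1}]_{11}=t$ and all other parameters to zero. As $t\to\infty$, the stage costs are $O(t^2)$, while the terminal loss grows like $t^3$ by Lemma~\ref{lem:bounds}.\End
\end{rem}

\begin{rem}[Hard labels in the terminal cost]
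Suppose that the terminal loss is the ordinary cross-entropy $-\frac1D\sum_i\log p(y^i|x^i)$. By \eqref{eq:lip}, it lies between $0$ and $\log(1/p_d)+2\dist(\bx,\Xs)$. Proposition~\ref{prop:tp} therefore holds after adding $\gamma\log(1/p_d)$ to $\hat V$.\End
\end{rem}

\section{Neural ODEs and Further Architectures}\label{sec:ode}

Inequality \eqref{eq:stage} does not involve the dynamics, so the extensions given by PF follow in the same way. Replace \eqref{eq:resnet} by the neural ODE $\dot x^i=\sigma(A(t)x^i+b(t))$ \citep{chen2018}, and minimize $\int_0^T\ell(\bz(t))\,\mathrm dt+\gamma\loss(\bx(T))$ over inputs in $\mathcal L^\infty$.

\begin{cor}[Continuous time]
Let $r>0$. The continuous-time OCP is strictly dissipative with constant storage, i.e., every trajectory satisfies
\[
\int_0^T\ell(\bz(t))\,\mathrm dt\ge\int_0^T\alpha_\ell\big(\dist(\bz(t),\Zs)\big)\,\mathrm dt.
\]
Suppose further that $\gamma\ge0$, and that there are $\beta,\rho>0$ such that from each $\bx^0\in\mathbf X_0$ some trajectory satisfies $\dist(\tilde\bz(t),\Zs)\le\beta e^{-\rho t}$ for all $t\ge0$. Then, for all $T$ and $\varepsilon>0$, every optimal solution starting in $\mathbf X_0$ satisfies
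\[
\mu\big\{t\in[0,T]\ \big|\ \dist(\bz^\star(t),\Zs)>\varepsilon\big\}
\le\frac{(2\beta+r\beta^2)/\rho+2\gamma\beta}{\alpha_\ell(\varepsilon)},
\]
where $\mu$ denotes Lebesgue measure.\End
\end{cor}

\begin{proof}
Integrating \eqref{eq:stage} gives the first claim. It also shows that the optimal cost is at least $\alpha_\ell(\varepsilon)$ times the measure in question. By Lemma~\ref{lem:bounds}, $\ell(\tilde\bz(t))\le(2\beta+r\beta^2)e^{-\rho t}$ and $\loss(\tilde\bx(T))\le2\beta$, so the optimal cost is at most the numerator.
\end{proof}

\begin{rem}[Other networks]
Apart from Assumption~\ref{ass:reach}, the only property of \eqref{eq:resnet} used for Propositions~\ref{prop:diss} and~\ref{prop:tp} is that every $(\bx,0)$ is a steady state. They thus hold for all discretizations of the neural ODE that preserve its equilibria (cf.\ PF, Proposition~18), and for residual blocks with several inner layers. They also hold for states of dimension larger than $C$ when the softmax reads $C$ fixed entries, since the other entries affect neither the loss nor the distance.\End
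\end{rem}

\section{Conclusions}\label{sec:concl}

Strict dissipativity of ResNet training with soft cross-entropy follows from one scalar inequality, applied to the log-ratios of predictions and targets. Under exponential reachability, a geometric series then bounds the number of layers off the turnpike, explicitly and independently of the depth. The proof uses only that the targets are positive probability vectors, so it applies equally to soft labels that vary from sample to sample.

\end{document}
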